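\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\renewcommand{\hat}{\widehat}
\newcommand{\eqdef}{\triangleq}
\newcommand{\be}{\boldsymbol{e}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\Var}{\operatorname{Var}}

\title{Optimal online linear regression on $\ell^1$-balls:\\
a short proof by Poisson sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

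\begin{document}
\maketitle

\begin{abstract}
Gerchinovitz and Yu bounded the minimax regret of online linear regression on
an $\ell^1$-ball in three regimes, using a different algorithm for each. We
derive all three bounds, with smaller constants, from one inequality for one
forecaster. The idea is to give the sample size in Maurey's argument a Poisson
distribution, whose mean can be any positive real number. We also recover their
lower bound from a one-paragraph deterministic construction. The proofs import
no regret bound or risk bound.
\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

Predicting an arbitrary sequence nearly as well as the best linear predictor of
bounded $\ell^1$-norm is the sequential counterpart of convex aggregation. The
main theorem of Gerchinovitz and Yu \cite[Theorem~1]{GY} bounds the cost of
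this task for every dimension $d$ and horizon $T$. The bound passes from
square-root to logarithmic growth in $T$ when $\sqrt{T}$ becomes large compared
with~$d$. Our purpose is to give a short and self-contained proof of that
theorem.

\subsection{Setting}

At each round $t=1,\ldots,T$, a forecaster sees an input $\bx_t \in \R^d$,
predicts $\hat y_t \in \R$, and then sees the observation $y_t \in \R$. As in
\cite{GY}, the prediction is a deterministic function of $\bx_t$ and of the
past data. The cumulative losses of the forecaster and of a vector
$\bu \in \R^d$ are
\[
\hat L_T \eqdef \sum_{t=1}^T (y_t-\hat y_t)^2
\qquad\text{and}\qquad
L_T(\bu) \eqdef \sum_{t=1}^T (y_t-\bu\cdot\bx_t)^2 .
\]
Given $U,X,Y>0$, the minimax regret on
$B_1(U) \eqdef \{\bu\in\R^d : \|\bu\|_1\leq U\}$ is
\[
\cR \eqdef \inf_F \ \sup_{\|\bx_t\|_\infty\leq X,\ |y_t|\leq Y}
\Bigl\{ \hat L_T-\inf_{\bu\in B_1(U)} L_T(\bu) \Bigr\},
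\]
where the forecaster $F$ may depend on $d,T,U,X,Y$. We write
$\N=\{0,1,2,\ldots\}$ and, following \cite{GY},
\[
\kappa \eqdef \frac{\sqrt{T}\,UX}{2dY},
\qquad
\kappa_{\min} \eqdef \frac{\sqrt{\ln(1+2d)}}{2d\sqrt{\ln 2}} .
\]

\subsection{Contributions and related works}

The proof in \cite{GY} has three separate parts. For $\kappa<\kappa_{\min}$, it
invokes the analysis of the $\mathrm{EG}^{\pm}$ algorithm
\cite[Theorem~5.11]{KW}. For $\kappa>1$, it invokes the sparsity regret bound
of the SeqSEW algorithm \cite{Ger}. In between, it runs exponential weights on
clipped predictions from a grid. The grid comes from Maurey's argument
\cite{Pis}, which approximates a point of the ball by an average of $m$ random
vertices and is a standard tool in aggregation \cite{Nem,Tsy,BN}.

Our contribution is to let the number of vertices be a Poisson variable of mean
$m$, both in the approximation and in the prior of the forecaster. The
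resulting inequality, \eqref{eq:main} below, holds for every real $m>0$ and
contains all three regimes. The analyses of $\mathrm{EG}^{\pm}$ and SeqSEW are
then no longer needed. The remaining argument also gets shorter: $m$ is
optimized exactly, with no rounding and no check that $m\geq1$, and a geometric
series replaces the binomial estimates.

The ingredients are classical. The forecaster is a form of Vovk's aggregating
algorithm \cite{Vov90,Vov01}, and we reprove its guarantee by the defensive
forecasting argument of Chernov, Kalnishkan, Zhdanov and Vovk \cite{CKZV}.
Comparison with a random predictor through Jensen's inequality is the usual
PAC-Bayesian step; see, e.g., \cite{Cat}. Poissonization is an old device in
probability, although we know of no earlier use of it for this problem.

The closest construction that we know is that of Barron, Huang, Li and Luo
\cite{BHLL} for penalized likelihood; see also Chatterjee and Barron \cite{CB}.
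They weight an infinite lattice by first drawing an $\ell^1$-norm $s$ from a
geometric distribution, and they bound the number of points of norm $s$ by
$(2d)^s$. Encoding $s$ costs them an additive constant, which we cannot afford
because our bound must vanish as $U\to0$. In our proof, $s$ has the same law
under the prior and under the sampling scheme, so it costs nothing. Among
related results obtained since \cite{GY} are general bounds in terms of
sequential entropy \cite{RS}, and bounds on $\ell^1$-balls for smooth
logarithmic losses \cite{MY} and for logistic regression \cite{Sha}.

\medskip
Section~\ref{sec:upper} states and proves the upper bound, and
Section~\ref{sec:lower} treats the accompanying lower bound. The appendices
contain the proof of the latter and the standard aggregation lemma. We do not
revisit the efficient and adaptive algorithms of \cite[Sections~3--5]{GY}.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
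\section{Optimal rates}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\subsection{Upper bound}
\label{sec:upper}

\begin{theorem}[Upper bound]
\label{thm:upper}
For all integers $d,T\geq1$ and all $U,X,Y>0$,
\[
\cR \leq
\begin{cases}
2\,UXY\sqrt{2T\ln(2d)} & \text{in all cases},\\[6pt]
6\,UXY\sqrt{T\ln\Bigl(1+\frac{2dY}{\sqrt{T}UX}\Bigr)}
  & \text{if } U\leq\frac{2dY}{\sqrt{T}X},\\[8pt]
8\,dY^2\ln\Bigl(1+\frac{\sqrt{T}UX}{dY}\Bigr)+dY^2
  & \text{if } U>\frac{2dY}{\sqrt{T}X}.
\end{cases}
\]
\end{theorem}

Theorem~1 of \cite{GY} consists of the same three bounds with leading constants
$3$, $26$, $32$ in place of $2$, $6$, $8$, on the respective ranges
$\kappa<\kappa_{\min}$, $\kappa_{\min}\leq\kappa\leq1$ and $\kappa>1$. It
therefore follows from Theorem~\ref{thm:upper}. The identity
$UXY\sqrt{T}=2dY^2\kappa$ gives the following equivalent form.

\begin{corollary}[Upper bound in terms of $\kappa$]
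\label{cor:upper}
Under the same assumptions,
\[
\frac{\cR}{dY^2} \leq
\begin{cases}
4\kappa\sqrt{2\ln(2d)} & \text{in all cases},\\[2pt]
12\kappa\sqrt{\ln(1+1/\kappa)} & \text{if } \kappa\leq1,\\[2pt]
8\ln(1+2\kappa)+1 & \text{if } \kappa>1.
\end{cases}
\]
\end{corollary}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
\textbf{Step 1: the forecaster.}
Fix a real number $m>0$, and let $\bv_1,\ldots,\bv_{2d}$ be the vertices
$\pm U\be_j$ of $B_1(U)$. For $k\in\N^{2d}$, write $|k|=\sum_i k_i$, and let
$C_s$ be the number of $k$ with $|k|=s$. Set
\[
\bw_k \eqdef \frac1m\sum_{i=1}^{2d}k_i\bv_i
\qquad\text{and}\qquad
\pi(k) \eqdef \frac{e^{-m}m^{|k|}}{|k|!}\cdot\frac{1}{C_{|k|}} .
\]
Thus $\pi$ draws $|k|$ from the Poisson distribution of mean $m$, and then $k$
uniformly given $|k|$. The aggregating algorithm with prior $\pi$
(Lemma~\ref{lem:aa} in Appendix~\ref{app:lemma}) guarantees that
\begin{equation}
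\label{eq:aa}
\sum_k \pi(k)\exp\left(\frac{\hat L_T-L_T(\bw_k)}{2Y^2}\right)\leq 1 .
\end{equation}

\medskip\noindent
\textbf{Step 2: Poisson sampling.}
Fix the data, and write any $\bu\in B_1(U)$ as a convex combination
$\sum_i p_i\bv_i$. Let $K=(K_1,\ldots,K_{2d})$ have independent Poisson
coordinates with means $mp_i$. Then $\E[\bw_K]=\bu$, so
\begin{equation}
\label{eq:var}
\E\bigl[L_T(\bw_K)\bigr]-L_T(\bu)
=\sum_{t=1}^T\Var(\bw_K\cdot\bx_t)
=\frac1m\sum_{t=1}^T\sum_{i=1}^{2d}p_i(\bv_i\cdot\bx_t)^2
\leq\frac{TU^2X^2}{m} .
\end{equation}
Whatever $\bu$ is, $N\eqdef|K|$ is Poisson with mean $m$. Hence
$\Prob(K=k)\leq\Prob(N=|k|)=C_{|k|}\,\pi(k)$, and \eqref{eq:aa} gives
\[
\E\left[\exp\left(\frac{\hat L_T-L_T(\bw_K)}{2Y^2}-\ln C_N\right)\right]\leq1 .
\]
By Jensen's inequality, the exponent has nonpositive mean. Together with
\eqref{eq:var}, this yields
\begin{equation}
\label{eq:main}
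\hat L_T-L_T(\bu)\leq\frac{TU^2X^2}{m}+2Y^2\,\E[\ln C_N] .
\end{equation}

\medskip\noindent
\textbf{Step 3: the three bounds.}
Suppose that $\ln C_s\leq as+b$ for all $s\in\N$, with $a>0$. Then
$\E[\ln C_N]\leq am+b$, and the choice $m=(UX/Y)\sqrt{T/(2a)}$ in
\eqref{eq:main} gives
\begin{equation}
\label{eq:ab}
\cR\leq 2UXY\sqrt{2aT}+2bY^2 .
\end{equation}
We have two such estimates:
\[
C_s\leq(2d)^s
\qquad\text{and}\qquad
C_s\,q^s\leq\sum_{k\in\N^{2d}}q^{|k|}=(1-q)^{-2d}\quad(0<q<1).
\]
The first holds because each $k$ with $|k|=s$ is a sum of $s$ coordinate
vectors. It allows $a=\ln(2d)$ and $b=0$, which proves the first bound. The
second, with $q=\kappa^2/(1+\kappa^2)$, allows $a=\ln(1+\kappa^{-2})$ and
$b=2d\ln(1+\kappa^2)$, so that \eqref{eq:ab} becomes
\begin{equation}
\label{eq:kappa}
\frac{\cR}{dY^2}\leq
4\kappa\sqrt{2\ln(1+\kappa^{-2})}+4\ln(1+\kappa^2) .
\end{equation}

If $\kappa\leq1$, put $\lambda=\ln(1+1/\kappa)$. Then
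$\ln(1+\kappa^{-2})\leq2\lambda$ and
$\ln(1+\kappa^2)\leq\min\{\kappa^2,\lambda\}\leq\kappa\sqrt{\lambda}$. The
right-hand side of \eqref{eq:kappa} is thus at most $12\kappa\sqrt{\lambda}$,
which is the second bound.

If $\kappa>1$, use $\ln(1+\kappa^{-2})\leq\kappa^{-2}$ and
$1+\kappa^2\leq(1+2\kappa)^2/4$. The right-hand side of \eqref{eq:kappa} is
then at most $8\ln(1+2\kappa)+4(\sqrt2-\ln4)\leq8\ln(1+2\kappa)+1$, which is
the third bound.
\end{proof}

\begin{remark}[Why the sample size is random]
With a fixed sample size $s\geq1$, the term $2Y^2\ln C_s$ would be at least
$2Y^2\ln(2d)$, however small $U$ is. The first regime therefore calls for less
than one vertex on average. For small $m$, the vector $\bw_K$ is usually zero,
and with probability about $m$ it is a vertex magnified by $1/m$. The
aggregation cost is paid only with that small probability.
\end{remark}

\subsection{Lower bound}
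\label{sec:lower}

The lower bound \cite[Theorem~2]{GY} was obtained from a statistical lower
bound of \cite{Tsy}, an online-to-batch conversion and a truncation of Gaussian
noise. It also follows from the next statement, which is proved directly in
Appendix~\ref{app:lower}.

\begin{theorem}[Lower bound]
\label{thm:lower}
Given an integer $d\geq1$ and reals $Y,\kappa>0$, one can choose $T,U,X$ with
$\sqrt{T}UX/(2dY)=\kappa$ for which
\[
\cR\geq\tfrac12\,dY^2\min\{\kappa,1\} .
\]
\end{theorem}

The bounds in \cite{GY} allow the same freedom in the choice of $T,U,X$. They
are
\[
\frac{c_1\,dY^2\kappa\sqrt{\ln(1+1/\kappa)}}{\ln(2+16d^2)}
\quad\text{if }\kappa_{\min}\leq\kappa\leq1,
\qquad
\frac{c_2\,dY^2}{\ln(2+16d^2)}
\quad\text{if }\kappa>1,
\]
for some absolute constants $c_1,c_2>0$. We have $\ln(2+16d^2)\geq1$, and
$\kappa\geq\kappa_{\min}\geq1/(2d)$ implies
$\sqrt{\ln(1+1/\kappa)}\leq\ln(2+16d^2)$. So Theorem~\ref{thm:lower} gives both
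bounds with $c_1=c_2=1/2$. As in \cite{GY}, logarithmic factors still separate
the upper and lower bounds.

\appendix

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Proof of Theorem~\ref{thm:lower}}
\label{app:lower}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

We apply the usual shattering argument (see, e.g., \cite{RS}) to the rows of a
Hadamard matrix. Such inputs are familiar hard instances in online regression
\cite{KW}.

\begin{proof}
Let $T$ be the power of two with $d/2<T\leq d$. Set $X=1$,
$U=2d\kappa Y/\sqrt{T}$ and $\theta=\min\{\kappa,1\}$. Let $H$ be the
$T\times T$ Kronecker power of
$\left(\begin{smallmatrix}1&1\\1&-1\end{smallmatrix}\right)$, whose entries are
$\pm1$ and which satisfies $HH^{\top}=TI$. We embed $\R^T$ in $\R^d$ by
appending zeros. Given a forecaster, let $\bx_t$ be the $t$-th row of $H$, and
choose $y_t\in\{-Y,Y\}$ successively so that $y_t\hat y_t\leq0$. Then
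$\hat L_T\geq TY^2$. With $\by=(y_1,\ldots,y_T)$, the vector
$\bu=(\theta/T)H^{\top}\by$ satisfies $H\bu=\theta\by$ and
\[
\|\bu\|_1\leq\sqrt{T}\,\|\bu\|_2=\theta Y\sqrt{T}\leq U .
\]
The regret is therefore at least
$TY^2\bigl(1-(1-\theta)^2\bigr)\geq\theta TY^2\geq\theta dY^2/2$.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Lemma}
\label{app:lemma}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

The following is the standard guarantee of the aggregating algorithm for the
square loss \cite{Vov90,Vov01}. For completeness, we prove it along the lines
of \cite{CKZV}. We use Hoeffding's lemma \cite[(4.16)]{Hoe}: if a random
variable $\xi\in[-1,1]$ has mean $z$, then
$\E\bigl[e^{h(\xi-z)-h^2/2}\bigr]\leq1$ for every $h\in\R$.

\begin{lemma}[Aggregating algorithm]
\label{lem:aa}
Let $Y>0$, let $(\bw_k)$ be a countable family in $\R^d$, and let $\pi$ be a
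probability distribution on its indices. Some forecaster satisfies
\eqref{eq:aa} on every sequence with $|y_1|,\ldots,|y_T|\leq Y$.
\end{lemma}

\begin{proof}
By scaling, assume $Y=1$. The sum in \eqref{eq:aa} equals $1$ before the first
round. Suppose that its terms $r_k$ after $t-1$ rounds satisfy
$\sum_k r_k\leq1$. If we predict $z$ and observe $y$ at round $t$, the sum
becomes
\[
G(z,y)=\sum_k r_k\,e^{h_k(y-z)-h_k^2/2},
\qquad\text{where } h_k=\bw_k\cdot\bx_t-z .
\]
On $[-1,1]^2$ the $k$-th term is at most $e^2r_k$, so $G$ is continuous.
Hoeffding's lemma, applied to a random sign of mean $z$, gives
\[
\frac{1+z}{2}\,G(z,1)+\frac{1-z}{2}\,G(z,-1)\leq1
\qquad\text{for all } z\in[-1,1].
\]
Hence the two closed sets $I_{\pm}=\{z\in[-1,1]:G(z,\pm1)\leq1\}$ cover
$[-1,1]$, and $\pm1\in I_{\pm}$. By connectedness they intersect. Let
$\hat y_t$ be their smallest common point. Since $G$ is convex in $y$, we get
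$G(\hat y_t,y_t)\leq1$ for every $y_t\in[-1,1]$, which completes the induction.
\end{proof}

\end{document}
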